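\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{\textbf{Finite memory echo state networks approximate\\ leaky integrators with doubly logarithmic rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal echo state networks (ESNs) of Gonon and Ortega have the echo state property because they forget their past exactly after finitely many steps. We determine what exact forgetting costs when the target is a leaky integrator, for which one neuron is otherwise enough. The cost is measured by the rank of the connectivity matrix, which counts the real variables carried from one time step to the next. At accuracy $\epsilon$, the smallest rank is of order $\log(1/\epsilon)$ for triangular connectivity matrices and for analytic activations, so delay lines are optimal in these cases. For the saturated linear activation it is of order $\log\log(1/\epsilon)$, and no continuous state-space system with finite memory achieves a smaller order.
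\end{abstract}

\section{The problem}

\paragraph{Main goal.}
The ESNs constructed by Gonon and Ortega \cite{GO} have a property that is stronger than those in their theorem: after finitely many steps, no trace of the initial state or of older inputs is left. This is achieved with a delay line that gets longer as the accuracy increases. We ask whether a network that forgets exactly has to be that large, and we answer the question for the simplest filter with infinite memory, the leaky integrator.

\paragraph{Context and motivation.}
The uniform universality of ESNs among fading memory filters \cite{BC} can be proved along two routes. Grigoryeva and Ortega \cite{GrO} replace the state map of a contracting system by a neural network. This does not increase the number of variables that pass between time steps, but it does not deliver the echo state property. Gonon and Ortega \cite{GO} truncate the target and store its most recent inputs. The echo state property is then automatic, but every stored input takes up a variable. In both cases the number of variables is the rank of the connectivity matrix; see \cite{JK} for a recent study of rank as a measure of memory. Other work has provided error bounds for random weights \cite{GGO,LY} and, in continuous time, universality at any prescribed contraction rate \cite{AOR}. To our knowledge, it has not been asked how small the rank can be when the memory is required to be finite.

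Classical results suggest that delay lines cannot be improved. A nilpotent linear system of dimension $r$ forgets in $r$ steps. The same holds for polynomial systems, by a Jacobian rank argument that is standard in realization theory (see \cite{So}), and there is an analogue for finite automata \cite{PRS}. Saturation breaks this pattern. For inputs in $[-1,1]$, the recursion $\xi_t=\max\{\xi_{t-1}-\eta,z_t\}$ has one variable and a finite memory of about $2/\eta$ steps, so one might equally expect a bounded rank to be enough. {\it We prove that both expectations fail. For a leaky integrator that takes $T$ steps to decay below the error tolerance, finite memory requires a rank of order $\log T$ at small tolerances, and saturated linear networks attain this order.}

Several of our tools come from elsewhere. The lower bound uses the Borsuk--Ulam theorem, as is customary for nonlinear widths \cite{DHM}, and the inputs that it produces are built from Zimin words \cite{Zi}. The upper bound reads sparse reset times off the input. This is in the spirit of Krieger's marker lemma \cite{Kr} and of deterministic coin tossing \cite{CV}; topological obstructions to such markers are studied in \cite{TTY}. Dyadic scales are used for sliding window sums in \cite{DGIM}, in a discrete model in which a clock is available. We also use the local monotonicity of max--min smoothers \cite{Ro} and R\'enyi's observation that $Q+1$ projections determine $Q$ points in the plane \cite{Re}, both of which we reprove in the form needed. The main new ingredients are the dimension drop in Lemma~\ref{lem:drop} and the alternative in Lemma~\ref{lem:ticks}.

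\section{The result}

Let $I:=[-1,1]$. Inputs are sequences $\bz=(\ldots,z_{-1},z_0)\in I^{\Z_-}$. A word is a finite sequence in $I$, and $\bz w\in I^{\Z_-}$ denotes $\bz$ followed by the word $w$. As in \cite{GO}, an ESN is a system
\begin{equation}\label{eq:esn}
{\bf x}_t=\boldsymbol{\sigma}(A{\bf x}_{t-1}+Cz_t+\boldsymbol{\zeta}),\qquad y_t=W{\bf x}_t,
\end{equation}
with ${\bf x}_t\in\R^N$, where $\boldsymbol{\sigma}$ applies a bounded, non-constant, Lipschitz function $\sigma$ to each component. Here $y_t\in\R$. The \emph{rank} of the ESN is $r:=\operatorname{rank}A$. The vectors ${\bf s}_t:=A{\bf x}_t$ lie in the range of $A$, which we identify with $\R^r$, and they satisfy
\begin{equation}\label{eq:latent}
{\bf s}_t=A\boldsymbol{\sigma}({\bf s}_{t-1}+Cz_t+\boldsymbol{\zeta}),\qquad y_t=W\boldsymbol{\sigma}({\bf s}_{t-1}+Cz_t+\boldsymbol{\zeta}).
\end{equation}
The echo state property means that \eqref{eq:esn} has exactly one solution for each $\bz$, and we then write $H(\bz):=y_0$. The ESN has \emph{finite memory} if, in addition, $H$ depends only on the last $K$ entries of $\bz$ for some $K$. The older entries can then be replaced by zeros, so $H$ is obtained by running \eqref{eq:latent} for $K$ steps from a fixed state. In particular $H$ is continuous, which is the fading memory property.

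The ESN is \emph{deadbeat} if, for some $K$, its state after any $K$ inputs does not depend on the initial state in $\R^N$. Deadbeat networks have finite memory, and those of \cite{GO} are deadbeat. Our lower bounds assume only finite memory, whereas our constructions are deadbeat. No bound on $K$ is imposed.

The target is the leaky integrator with parameter $0<\lambda<1$,
\[
L_t:=(1-\lambda)\sum_{j\ge0}\lambda^jz_{t-j}\in I,\qquad L_t=\lambda L_{t-1}+(1-\lambda)z_t .
\]
A single neuron with the saturated linear activation $\operatorname{sat}(x):=\max\{-1,\min\{x,1\}\}$ computes it exactly, with fading but infinite memory.

\begin{theorem}[The rank of finite memory approximants]\label{thm:main}
Let $0<\lambda<1$ and $0<\epsilon\le1/2$, and let $T$ be the smallest integer with $\lambda^T<\epsilon$. Call an ESN admissible if it has finite memory and $\sup_{\bz}|H(\bz)-L_0(\bz)|<\epsilon$.
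\begin{enumerate}
\item[\rm(i)] If $\sigma$ is real analytic, the smallest rank of an admissible ESN is $T-1$. For every $\sigma$, the same is true among the ESNs in which $A$ is strictly triangular.
\item[\rm(ii)] For every $\sigma$ and every ESN with finite memory and rank $r$, there is a word $w$ of length $2^r-1$ such that
\[
H(\cdots u_3\,w\,u_2\,w\,u_1\,w\,u_0)\quad\text{does not depend on }u_1,u_2,\ldots\in I .
\]
Consequently, every admissible ESN satisfies $(1-\lambda)\lambda^{2^r}<\epsilon$, and $r\ge\log_2T-1$ if $\epsilon\le(1-\lambda)^2$.
\item[\rm(iii)] If $\sigma=\operatorname{sat}$, there is an admissible deadbeat ESN of rank at most $c_0\log_2(2T)$, where $c_0$ is an absolute constant.
\end{enumerate}
In particular, for fixed $\lambda$ and $\epsilon\to0$, the smallest rank of an admissible ESN is $\Theta(\log(1/\epsilon))$ for $\sigma=\tanh$ and $\Theta(\log\log(1/\epsilon))$ for $\sigma=\operatorname{sat}$.
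\end{theorem}

\medskip
\noindent{\bf Proof of (i).\ }
Apply the construction of \cite{GO} to the truncation $(1-\lambda)\sum_{j<T}\lambda^jz_{-j}$, whose error is $\lambda^T<\epsilon$. It approximates this truncation arbitrarily well. Its matrix $A$ is strictly triangular and acts on the state only through the scalar outputs of $T-1$ approximate identity networks. Hence the rank $T-1$ is sufficient.

For the converse we show that, in both cases, $H$ depends only on $z_{-r},\ldots,z_0$. The error is then at least $\lambda^{r+1}$, which gives $r+1\ge T$.

Let $\sigma$ be analytic, and let $n$ be the largest lag with $\partial H/\partial z_{-n}\not\equiv0$. We may assume that it exists and is positive. Continue the input up to time $n$ and consider the matrix $(\partial y_i/\partial z_{-j})$, with $1\le i\le n$ and $0\le j<n$. Its entries vanish for $i+j>n$. Those with $i+j=n$ are nonzero analytic functions of finitely many inputs, so the matrix is invertible at some input. By the chain rule through ${\bf s}_0$, its rank is at most $r$. Thus $n\le r$.

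Let $A$ be strictly triangular. Let $E_0$ be its range, and let $E_{i+1}$ be the span of the vectors $AD{\bf v}$ with $D$ diagonal and ${\bf v}\in E_i$. These spaces decrease, they are stationary once two consecutive ones agree, and $E_N=0$. Hence $E_r=0$. Two solutions of \eqref{eq:latent} that receive the same input at time $t$ satisfy ${\bf s}_t-{\bf s}'_t=AD({\bf s}_{t-1}-{\bf s}'_{t-1})$, where $D$ is a diagonal matrix of difference quotients of $\sigma$. They therefore agree after $r$ common inputs, and the claim follows. \quad$\blacksquare$

\bigskip
\noindent{\bf Proof of (ii).\ }
Call a map $\Phi$ from $I^{\Z_-}$ to a metric space a \emph{summary} if it is continuous, depends on finitely many entries, and satisfies
\begin{equation}\label{eq:rec}
\Phi(\bz)=\Phi(\bz')\ \Longrightarrow\ \Phi(\bz u)=\Phi(\bz'u)\quad\text{for all }u\in I.
\end{equation}
Let $\rho(\Phi)$ be the supremum of the $n\ge0$ for which there is a continuous $\gamma:[0,1]^n\to I^{\Z_-}$ such that $\Phi\circ\gamma$ maps any two opposite faces of the cube to disjoint sets. For $c\in I$, define
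\[
\Phi^c(\ldots,z_{-1},z_0):=\Phi(\ldots,z_{-1},c,z_0,c).
\]
This is again a summary, and it is constant if $\Phi$ is.

\begin{lemma}\label{lem:drop}
If $\Phi$ is a non-constant summary, there is a $c\in I$ with $\rho(\Phi^c)+1\le\rho(\Phi)$.
\end{lemma}

\noindent{\it Proof.}
Let $v$ be a longest word, possibly empty, for which $\bz\mapsto\Phi(\bz v)$ is non-constant. It exists because $\Phi$ depends on finitely many entries. By maximality, $\varphi(u):=\Phi(\bz uv)$ does not depend on $\bz$, and $\varphi$ is a non-constant function on $I$. By \eqref{eq:rec},
\begin{equation}\label{eq:last}
\varphi(u)\ne\varphi(u')\ \Longrightarrow\ \Phi(\bz u)\ne\Phi(\bz'u')\quad\text{for all }\bz,\bz'.
\end{equation}
As $I$ is connected, there is a $c\in I$ such that $\varphi$ is not constant on any neighborhood of $c$.

Let $n\le\rho(\Phi^c)$. Then there is a continuous $\gamma:[0,1]^n\to I^{\Z_-}$ such that $x\mapsto\Phi(\gamma(x)c)$ maps opposite faces to disjoint compact sets. Take $c'$ close to $c$ with $\varphi(c')\ne\varphi(c)$, and let $J$ be the closed interval between $c$ and $c'$. Consider $(x,u)\mapsto\Phi(\gamma(x)u)$ on $[0,1]^n\times J$. If $c'$ is close enough to $c$, the first $n$ pairs of opposite faces have disjoint images by uniform continuity. So does the last pair, by \eqref{eq:last}. Hence $n+1\le\rho(\Phi)$. \quad$\square$

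\medskip
Suppose that $H$ depends on the last $K$ entries. Let $\Phi(\bz)$ be the function $v\mapsto H(\bz v)$ on the words of lengths $1,\ldots,K$, and use the supremum distance between such functions. Then $\Phi$ is a summary, since $H(\bz v)$ does not depend on $\bz$ for longer words $v$.

Let $S(\bz)\in\R^r$ be the value of ${\bf s}_0$ when all but the last $K$ entries of $\bz$ are replaced by zeros. The map $S$ is continuous, and $S(\bz)$ determines $\Phi(\bz)$ by \eqref{eq:latent}. If $n>r$, the Borsuk--Ulam theorem shows that any continuous map from the boundary of $[0,1]^n$ to $\R^r$ identifies two antipodal points. Such points lie on opposite faces, so $\rho(\Phi)\le r$.

By Lemma~\ref{lem:drop}, there are $c_1,\ldots,c_r\in I$ such that $(\cdots(\Phi^{c_1})^{c_2}\cdots)^{c_r}$ is constant. This map is $\bz\mapsto\Phi(\cdots z_{-1}\,w_r\,z_0\,w_r)$, where $w_0$ is empty and $w_i:=w_{i-1}c_iw_{i-1}$. The first assertion follows with $w:=w_r$.

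The letter $u_1$ sits at lag $2^r$. Moving it from $-1$ to $1$ changes $L_0$ by $2(1-\lambda)\lambda^{2^r}$ and leaves $H$ unchanged. An admissible ESN therefore has $(1-\lambda)\lambda^{2^r}<\epsilon$. If $\epsilon\le(1-\lambda)^2$, this gives $\lambda^{2^r}<\sqrt\epsilon$, and so $2^{r+1}\ge T$. \quad$\blacksquare$

\bigskip
\noindent{\bf Proof of (iii).\ }
An integrator that is reset from time to time has finite memory, and it is accurate whenever the last reset is old. A deadbeat network has no clock, so it must find its reset times in the input, and on a constant input it cannot choose them sparsely. We show that when the search for sparse reset times fails, the integrator can be recovered from a short window. When the search succeeds, the errors caused by the resets are sparse, so a long window of them fits in a bounded number of variables. The search can then be repeated at twice the time scale.

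From now on, inputs belong to the compact space $I^{\Z}$. A \emph{signal} is a sequence of the form $\xi_t=\Xi(z_{t-K},\ldots,z_t)$, with $K$ finite and $\Xi$ continuous and real-valued. Signals are uniformly bounded. We shall use the following principle twice.
\begin{itemize}
\item[(C)] Let $B\subset I^\Z$ be closed and shift-invariant, and let $\tau_t(\bz)$ be continuous in $\bz$ and time-invariant. Suppose that every $\bz\in B$ has $\tau_t>0$ for some $t$. Then there are $K\in\mathbb{N}$ and $c>0$ such that, for every $\bz\in B$, any $K$ consecutive times contain one with $\tau_t\ge c$.
\end{itemize}
Indeed, finitely many of the open sets $\{\tau_t>1/i\}$ cover $B$, and this cover can be shifted.

\paragraph{Step 1. Programs.}
A \emph{program} of length $\ell$ and width $m$ starts from the list that contains only the signal $z$ and performs $\ell$ operations. Each operation appends a signal $\xi$ and may discard others, and the list never has more than $m$ entries. With $u,v$ denoting entries of the list, the operations are the following.
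\begin{itemize}
\item[(O1)] $\xi_t$ is the value, on the list at time $t$, of a feedforward network with one hidden layer of $\operatorname{sat}$ units.
\item[(O2)] $\xi_t=u_{t-1}$.
\item[(O3)] $\xi_t=\max\{\xi_{t-1}-\eta,v_t\}$, with $\eta>0$.
\item[(O4)] $\xi_t=\max\{\lambda\xi_{t-1}+u_t,v_t\}$, provided that there are $K\in\mathbb{N}$ and $\gamma>0$ such that, for every input, any $K$ consecutive times contain one with $v_t\ge\gamma+\sum_{j\ge0}\lambda^ju_{t-j}$.
\end{itemize}
The last two have the common form $\xi_t=\max\{\alpha\xi_{t-1}+u_t,v_t\}$, with $\alpha=1$ and $u\equiv-\eta$ in (O3). In both, $\xi$ means the unique bounded solution,
\begin{equation}\label{eq:sup}
\xi_t=\sup_{j\ge0}\Big(\alpha^jv_{t-j}+\sum_{0\le i<j}\alpha^iu_{t-i}\Big).
\end{equation}
Since signals are bounded, (O1) computes affine combinations, and maxima and minima of two of them, exactly. By \cite[Theorem 2]{Ho}, it also approximates uniformly any continuous function on a compact set of values of the list.

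\begin{lemma}\label{lem:prog}
These operations produce signals. If a program of length $\ell$ and width $m$ produces a signal $\xi$ with $\sup_{\bz,t}|\xi_t-L_t|<\epsilon$, then there is an admissible deadbeat ESN with $\sigma=\operatorname{sat}$ and rank at most $(m+2)\ell$.
\end{lemma}

\noindent{\it Proof.}
We realize each operation by an ESN, called a stage, whose input is the current list and whose output is the next list. Let $R$ be large. A retained entry $u$ passes through a neuron $\operatorname{sat}(u_t/R)$, and one constant neuron is included. Operation (O1) needs no recurrent connection, and (O2) needs one. For (O3) and (O4), put $\chi(x):=\frac R2(1+\operatorname{sat}(2x/R-1))=\min\{\max\{x,0\},R\}$. For large $R$, the solution \eqref{eq:sup} satisfies
\begin{equation}\label{eq:clip}
\xi_t=v_t+\chi(\alpha\xi_{t-1}+u_t-v_t).
\end{equation}
Thus $\xi_t$ is an affine function of two neurons, one holding $v_t$ and one evaluating $\chi$. Only the second receives recurrent connections. Every stage therefore has rank at most one.

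We claim that a stage that receives the correct list from some time on reaches the correct state within a number of steps that is bounded independently of its initial state and of $\bz$. Only \eqref{eq:clip} needs an argument. Let $\xi'$ be another forward solution. The right-hand side of \eqref{eq:clip} is nondecreasing in $\xi_{t-1}$, so $\xi^*:=\max\{\xi,\xi'\}$ is also a solution. After one step, all three lie between $v$ and $v+R$. Hence $\xi$ and $\xi'$ merge as soon as $\xi^*_t=v_t$, and until then
\[
v_t<\xi^*_t\le\alpha\xi^*_{t-1}+u_t .
\]
In (O3), this can hold only for a bounded time, since $\xi^*$ loses at least $\eta$ at each step. In (O4), it forces $\xi^*_t-\sum_j\lambda^ju_{t-j}$ to fall below $\gamma$ within a bounded time and to stay there, so it fails within $K$ further steps. This proves the claim. It also shows that $\xi_t$ is a continuous function of finitely many inputs.

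Connect the stages in series, each reading the output of its predecessor at the previous time. Each junction adds a block of rank at most $m$ to the connectivity matrix. Any finite input word extends to an element of $I^\Z$, so the claim, applied to one stage after another, shows that the resulting ESN is deadbeat. It provides $\xi_{t-\ell+1}$ at time $t$. Add a delay line of $\ell-1$ neurons and read out
\[
y_t:=\lambda^{\ell-1}\xi_{t-\ell+1}+(1-\lambda)\sum_{0\le j<\ell-1}\lambda^jz_{t-j}.
\]
Then $y_t-L_t=\lambda^{\ell-1}(\xi_{t-\ell+1}-L_{t-\ell+1})$, and the total rank is at most $(m+2)\ell$. \quad$\square$

\paragraph{Step 2. Sparse ticks or exact values.}

\begin{lemma}\label{lem:ticks}
For each $n\ge1$ there are an open set $\Omega\subset\R^{34n}\setminus\{0\}$ and a continuous function $\Gamma:\R^{34n}\to\R$ with the following properties. Let $(a_t)_{t\in\Z}$ be a bounded real sequence, put $e_t:=\sum_{j\ge0}\lambda^ja_{t-j}$ and ${\bf a}_t:=(a_{t-34n+1},\ldots,a_t)$, and call $t$ a tick if ${\bf a}_t\in\Omega$. Then:
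\begin{enumerate}
\item[\rm(a)] any $n$ consecutive times contain at most $128$ ticks;
\item[\rm(b)] if there are no ticks, then $e_t-\Gamma({\bf a}_t)\to0$ as $t\to+\infty$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
For $s'\le s$, the quantity $e_s-\lambda^{s-s'}e_{s'}$ is a linear function of $a_{s'+1},\ldots,a_s$. Define the bounded sequences
\begin{gather*}
b_t:=\max_{t-8n<s\le t}\ \ \min_{t-16n<s'\le t-8n}\ \frac{e_s-\lambda^{s-s'}e_{s'}}{1-\lambda^{s-s'}},\qquad
\bar b_t:=\max_{0\le i<8n}b_{t-i},\qquad f_t:=\min_{0\le i<4n}\bar b_{t-i},\\
g_t:=\sum_{0\le i<4n}f_{t-i},\qquad d_t:=g_t-g_{t-1}=f_t-f_{t-4n}.
\end{gather*}
Declare $t$ to be a tick if there are $i,j\in\Z$ such that
\begin{equation}\label{eq:tick}
2^j<d_s<2^{j+3}\ \text{ for all }t-n\le s\le t,\qquad\text{and}\qquad g_{t-2}<i\,n2^j<g_t .
\end{equation}
These are strict inequalities between continuous functions of ${\bf a}_t$, and they fail for ${\bf a}_t=0$. They define $\Omega$. We also set
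\[
\Gamma({\bf a}_t):=\min_{t-8n<s\le t}\big(\lambda^{t-s}\,\bar b_t+(e_t-\lambda^{t-s}e_s)\big),
\]
which is a continuous function of ${\bf a}_t$.

\smallskip
{\it Ticks are sparse.} Let $t$ be the last tick among $n$ consecutive times, with exponent $j$. The sequence $g$ increases strictly on $[t-n-1,t]$, and its total rise there is less than $(n+1)2^{j+3}\le64\,n2^{j-2}$. Let $t'\in(t-n,t]$ be a tick with exponent $j'$. Then $2^j<d_{t'}<2^{j'+3}$, so $j'\ge j-2$, and the interval $(g_{t'-2},g_{t'})$ contains a multiple of $n2^{j-2}$. There are at most $64$ such multiples between $g_{t-n-1}$ and $g_t$, and each serves at most two values of $t'$. This proves (a).

\smallskip
{\it Increments of $f$ with opposite signs are at least $4n$ steps apart.} Let $\beta\in\R$. The set $\{\bar b>\beta\}$ is a union of intervals of $8n$ times. The set $\{f>\beta\}$ is obtained from it by deleting the first $4n-1$ times of each maximal run that has a first time. The set $\{f\le\beta\}$ is a union of intervals of $4n$ times. Hence all maximal runs of $\{f>\beta\}$ and of its complement have length at least $4n$. If two successive nonzero increments $f_s-f_{s-1}$ and $f_t-f_{t-1}$ have opposite signs, then $[s,t-1]$ is such a run for a suitable $\beta$. So $t-s\ge4n$.

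\smallskip
{\it If $f$ has a positive increment, there is a tick.} Each $d_t$ is a sum of $4n$ consecutive increments of $f$, and these cannot have both signs. Therefore $d^*:=\sup_td_t>0$. Take a time with $d_t>3d^*/4$ and split its sum into two halves. This gives an interval $(s_0-2n,s_0]$ on which the increments add up to more than $3d^*/8$. For $s_0\le s\le s_0+2n$, the sum $d_s$ includes these increments, and hence no negative one. Thus $3d^*/8<d_s\le d^*$ for all these $s$.

Choose $j$ with $2^j\le3d^*/8<2^{j+1}$. The first condition in \eqref{eq:tick} then holds for all $t\in[s_0+n,s_0+2n]$. The corresponding intervals $(g_{t-2},g_t)$ cover an open interval of length greater than $n2^j$, so one of them contains a multiple of $n2^j$. That time is a tick.

\smallskip
{\it If $f$ is constant, then $e_t=\Gamma({\bf a}_t)$ for all $t$.} Let $f\equiv\beta$. We have $\bar b\ge f$, and $\{\bar b>\beta\}$ is empty because $\{f>\beta\}$ is. So $\bar b\equiv\beta$. Put
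\[
\phi_s:=\lambda^{-s}(e_s-\beta),\qquad G_t:=\max_{t-8n<s\le t}\phi_s .
\]
Subtracting $\beta$ from the fraction in the definition of $b_t$ gives $\lambda^s(\phi_s-\phi_{s'})/(1-\lambda^{s-s'})$. Hence $b_t-\beta$ has the same sign as $G_t-G_{t-8n}$. Since $\bar b\equiv\beta$, it follows that $G_t\le G_{t-8n}$ for all $t$, with equality at least once in any $8n$ consecutive times.

The inequality gives $\phi_{t+1}\le G_{t+8n}\le G_t$, so $G$ is nonincreasing. Each equality then makes $G$ constant on $[t-8n,t]$, and successive intervals of this kind intersect. Thus $G$ is constant. Since $e$ is bounded, $G_t\to0$ as $t\to-\infty$, and so $G\equiv0$. We conclude that $\Gamma({\bf a}_t)=e_t-\lambda^tG_t=e_t$.

\smallskip
Finally, suppose that there are no ticks. Then $f$ is nonincreasing and bounded, so it converges as $t\to+\infty$. Any sequence $t_i\to+\infty$ has a subsequence along which the shifted sequences $(a_{t_i+t})_{t\in\Z}$ converge pointwise. The sequence $f$ associated with the limit is constant. By the previous paragraph and dominated convergence, $e_{t_i}-\Gamma({\bf a}_{t_i})\to0$ along this subsequence. This proves (b). \quad$\square$

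\paragraph{Step 3. Storing a sparse window.}

\begin{lemma}\label{lem:store}
Let $a$ be a signal with values in $[0,3]$, let $\delta>0$, and put $\tilde a_t:=\max\{a_t-\delta,0\}$. Let $B\subset I^\Z$ be closed and shift-invariant. Suppose that, for inputs in $B$, any $4M$ consecutive times contain at most $Q$ with $a_t\ne0$. Then a number of operations that depends only on $Q$ produces from $a$ a vector $V$ of $Q(Q+1)$ signals such that, on $B$, the window $(\tilde a_{t-M+1},\ldots,\tilde a_t)$ is a continuous function of $V_t$.
\end{lemma}

\noindent{\it Proof.}
Put $\nu_t:=\min\{a_t/\delta,1\}+\tilde a_t/3\in[0,2]$. Then $\nu$ and $a$ vanish at the same times, and $\tilde a_t=3\max\{\nu_t-1,0\}$. Fix $Q+1$ distinct slopes $\kappa\in[M,2M]$. For each slope and $1\le i\le Q$, let $V^{\kappa,i}_t$ be the $i$th largest, counted with multiplicity, of the numbers
\begin{equation}\label{eq:proj}
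\kappa\nu_{t-j}-j,\qquad j\ge0 .
\end{equation}
These sequences are bounded and satisfy
\[
V^{\kappa,1}_t=\max\{V^{\kappa,1}_{t-1}-1,\ \kappa\nu_t\},\qquad
V^{\kappa,i}_t=\max\big\{V^{\kappa,i}_{t-1}-1,\ \min\{V^{\kappa,i-1}_{t-1}-1,\kappa\nu_t\}\big\}\quad(i\ge2).
\]
Each is therefore produced by at most three of the operations (O1)--(O3).

A number in \eqref{eq:proj} can be positive only if $j<4M$ and $\nu_{t-j}\ne0$. On $B$ there are at most $Q$ such indices $j$, so $V_t$ lists all the positive numbers in \eqref{eq:proj}. Let $\bz,\bz'\in B$ give the same $V_t$, and suppose that $j<M$ and $\nu_{t-j}>1$. For every slope, $\kappa\nu_{t-j}-j$ is positive, so it equals $\kappa\nu'_{t-j'}-j'$ for one of at most $Q$ indices $j'$. Two slopes share the same $j'$, which forces $\nu_{t-j}=\nu'_{t-j'}$ and $j=j'$. By symmetry, the two windows of $\tilde a$ agree. The window is thus a function of $V_t$ on $B$, and this function is continuous because $B$ is compact. \quad$\square$

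\paragraph{Step 4. Doubling the time scale.}
Put $\theta:=\epsilon/3$ and $\delta:=\theta(1-\lambda)^2/8$. For a pair of signals $(p,q)$, define
\[
a_t:=q_t-\lambda q_{t-1}-(1-\lambda)z_t,\qquad B:=\{\bz\in I^\Z:\ p_t\ge L_t+\theta\ \text{ for all }t\}.
\]
The set $B$ is closed and shift-invariant, and
\begin{equation}\label{eq:err}
q_t-L_t=\sum_{j\ge0}\lambda^ja_{t-j}.
\end{equation}
We say that $(p,q)$ has \emph{level $k$} if:
\begin{itemize}
\item $p_t\ge L_t$, $q_t\le2$, and $0\le a_t\le3$, for all inputs and all times;
\item for inputs in $B$, any $2^k$ consecutive times contain at most $128$ with $a_t\ne0$.
\end{itemize}
Thus $p$ is an upper bound for $L$, and $q$ is an integrator whose resets are sparse on the inputs for which $p$ is never accurate. The pair $p=q=1$ has level $0$. Given a pair of level $k$, we construct a pair $(p',q')$ of level $k+1$.

Let $n:=2^{k+1}$, and apply Lemma~\ref{lem:store} with $M:=34n$. Since $4M=272\cdot2^k$, we can take $Q:=272\cdot128$, an absolute constant. Apply Lemma~\ref{lem:ticks} to the sequence $\tilde a$, and write $\tilde{\bf a}_t$ for its windows. Operation (O1), applied to $V_t$, approximates any continuous function of $\tilde{\bf a}_t$ uniformly on $B$.

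\smallskip
{\it The new upper bound.} Use (O1) to obtain a signal $\hat L$ with $|\hat L_t-q_t+\Gamma(\tilde{\bf a}_t)|\le\delta$ on $B$. If $\bz\in B$ has no ticks, then \eqref{eq:err}, the bound $|a-\tilde a|\le\delta$, and Lemma~\ref{lem:ticks}(b) give
\begin{equation}\label{eq:good}
\limsup_{t\to+\infty}|\hat L_t-L_t|\le\frac{2\delta}{1-\lambda}.
\end{equation}
On other inputs $\hat L$ may be far from $L$, so we monitor its defect. Set
\[
\Delta_t:=\lambda\hat L_{t-1}+(1-\lambda)z_t-\hat L_t,\qquad
\bar\Delta_t:=\max\{\bar\Delta_{t-1}-\delta,\Delta_t\},\qquad
\hat p_t:=\hat L_t+\frac{\bar\Delta_t}{1-\lambda}+\frac{\delta}{(1-\lambda)^2}.
\]
We have $L_t-\hat L_t=\sum_{j\ge0}\lambda^j\Delta_{t-j}$ and $\bar\Delta_t=\sup_{j\ge0}(\Delta_{t-j}-j\delta)$. Hence $\hat p_t\ge L_t$ for all inputs. If \eqref{eq:good} holds, then $\limsup_t\bar\Delta_t\le\limsup_t\Delta_t\le4\delta/(1-\lambda)$, and so
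\[
\limsup_{t\to+\infty}(\hat p_t-L_t)\le\frac{7\delta}{(1-\lambda)^2}<\theta .
\]
Put $p':=\min\{p,\hat p\}\ge L$. The associated set $B'$ is contained in $B$, and the last inequality shows that every input in $B'$ has a tick.

\smallskip
{\it The new integrator.} Let $\tau_t$ be the distance from $\tilde{\bf a}_t$ to the complement of $\Omega$. It is positive exactly at the ticks. Let $K$ and $c$ be given by (C) for $B'$. Use (O1) to obtain a signal $\psi$ with $|\psi_t-(7\tau_t/c-2)|\le1$ on $B$, and set
\[
h_t:=\max\{h_{t-1}-1/K,\ \psi_t\},\qquad v_t:=\min\big\{2,\ \max\{\psi_t,\ 8-3h_t\}\big\}.
\]
On $B'$, we have $\psi_t\ge4$ at least once in any $K$ consecutive times, and hence $h\ge3$. It follows that, on $B'$, $v_t\le-1$ whenever $t$ is not a tick.

The term $8-3h_t$ acts as a timeout on the remaining inputs. If $\psi_t\ge2$, then $v_t=2$. If $\psi<2$ throughout an interval of more than $K\sup|\psi|$ times, then $h\le2$ at its end by \eqref{eq:sup}, and again $v=2$ there. Thus, on all inputs, $v_t=2\ge L_t+1$ occurs with uniformly bounded gaps. We may therefore use (O4) to define
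\[
q'_t:=\max\{\lambda q'_{t-1}+(1-\lambda)z_t,\ v_t\}.
\]
By \eqref{eq:sup}, $L\le q'\le2$. Consequently,
\[
0\le a'_t=\max\{0,\ v_t-\lambda q'_{t-1}-(1-\lambda)z_t\}\le\max\{0,\ v_t+1\}\le3 .
\]
On $B'$, the signal $a'$ vanishes outside the ticks. By Lemma~\ref{lem:ticks}(a), the pair $(p',q')$ has level $k+1$.

The number of operations in this step is bounded by an absolute constant, and only $z$, $p'$, and $q'$ need to be kept afterwards.

\paragraph{Step 5. Conclusion.}
Let $k$ be the smallest integer with $2^k\ge129\cdot5T$, and construct a pair $(p,q)$ of level $k$. For an input in $B$, one of any $129$ consecutive blocks of $5T$ times contains no nonzero value of $a$. At the end of that block,
\[
q_t-L_t=\lambda^{5T}(q_{t-5T}-L_{t-5T})\le3\epsilon^5<\theta .
\]
An input outside $B$ has $p_t<L_t+\theta$ for some $t$, by definition. So $\bar p:=\min\{p,q\}$ satisfies $\bar p\ge L$, and every input has a time with $\bar p_t<L_t+\theta$. By (C), such times occur with uniformly bounded gaps. We can thus apply (O4) with $u_t=-(1-\lambda)(z_t+2\theta)$, $v=-\bar p$, and $\gamma=\theta$. After a change of sign, it yields
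\[
\xi_t=\min\{\lambda\xi_{t-1}+(1-\lambda)(z_t+2\theta),\ \bar p_t\}.
\]
By \eqref{eq:sup},
\[
\xi_t-L_t=\inf_{j\ge0}\big(\lambda^j(\bar p_{t-j}-L_{t-j})+2\theta(1-\lambda^j)\big)\in[0,2\theta]
\]
for all inputs and all times, and $2\theta<\epsilon$. The whole program has bounded width and length $O(k+1)=O(\log_2(2T))$, with absolute constants. Lemma~\ref{lem:prog} completes the proof. \quad$\blacksquare$

\paragraph{Scope of the result.}
The proof of (ii) uses only the continuity of the two maps in \eqref{eq:latent}. It therefore applies to every continuous system ${\bf s}_t=F({\bf s}_{t-1},z_t)$, $y_t=h({\bf s}_{t-1},z_t)$ on $\R^r$ with finite memory. By (iii), $\log\log(1/\epsilon)$ is also the order of the smallest state dimension in that class. Part (iii) holds for ReLU networks as well, because writing $\operatorname{sat}$ as an affine combination of two ReLU units does not increase the rank.

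The constant $c_0$ that the proof gives is very large. Part (iii) bounds the rank, but it does not bound the number of neurons used in the operations (O1), the size of the weights, or the time needed to forget. Finally, Lemma~\ref{lem:ticks} relies on the order of the real line, and we do not know whether a doubly logarithmic rank is enough for every finite-dimensional contracting target.

\end{document}
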